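# HOW MUCH OF A COVARIANCE PRIOR IS IDENTIFIED BELOW THE SAMPLE-SIZE THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose each unit in a population draws a $d\times d$ covariance from an unknown prior and reports the empirical covariance of $N$ Gaussian samples. When $N<d$, how far apart can two priors be if they produce exactly the same observation law? A recent theorem shows that such pairs exist, even among rotationally invariant priors, but does not measure them. We bound their distance, for eigenvalues in a fixed interval, in the Wasserstein metric of the normalized trace norm. For invariant priors the distance is $O(1/N)$ uniformly in $d$, and this order is attained whenever $N\le(1-\delta)d$. For unrestricted priors the worst-case distance is bounded away from zero throughout the same range. As $d\to\infty$, the spectral information in the observation law is exactly the joint law of the first $N$ spectral moments. Consequently, ideal expectation–maximization recovers an invariant prior to accuracy $\varepsilon$ from $O(1/\varepsilon)$ samples per unit, in every dimension.

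## 1 INTRODUCTION

Borrowing strength across units is most useful when each unit has too few samples to estimate its own covariance. With fewer samples than dimensions, every empirical covariance is singular, and much of what can be said about a unit must come from the population.

Formally, a unit has a hidden covariance $C\sim\pi_\star$, and we see only the empirical covariance $C_e$ of $N$ samples from $\mathcal N(0,C)$. Anonymous (2027, Theorem 1) proved that the law of $C_e$ determines the prior if and only if $N\ge d$. Their counterexamples are rotationally invariant (RI), so exact recovery fails at the same threshold for the spectrum and for the matrix. However, those examples are small perturbations of one density, and their size is not estimated. *How large is the set of priors that the observations cannot tell apart?*

We show that the answers for the spectrum and for the matrix are very different. Approximate recovery of a general prior needs $N/d\to1$. Approximate recovery of the law of the spectrum needs only $N\to\infty$.

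**Contributions.**

- Observationally equivalent RI priors lie within $O(1/N)$ of each other in every dimension. A matching lower bound holds whenever $N\le(1-\delta)d$ (Theorem 1(i)).
- For unrestricted priors and $N\le d$, the worst-case distance vanishes if and only if $N/d\to1$ (Theorem 1(ii)).
- We characterize all high-dimensional spectral limits of equivalent pairs, and obtain the exact limit of the worst-case distance (Theorem 2).
- The recovery guarantee for ideal EM extends below the threshold. At fixed accuracy, polynomially many units in $d$ suffice to estimate an RI prior (Corollary 3).

**Related work.** The closest result is the threshold theorem above. We know of no earlier estimate of the ambiguity below that threshold.

*Populations of parameters.* Tian et al. (2017) showed that $t$ tosses per coin determine a population of biases to Wasserstein error $\Theta(1/t)$; see also Vinayak et al. (2019). Here the hidden parameter is itself a distribution, with up to $d$ atoms, and the main difficulty is uniformity in $d$.

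*Covariance spectra and Wishart mixtures.* Kong & Valiant (2017) estimate the spectrum of one covariance through its moments, with a sample size that grows with $d$. Haff et al. (2011) estimate the mixing density of nonsingular Wishart observations. Neither treats the law of a random spectrum when $N<d$.

*Moment matching.* We use an inequality of Musco et al. (2024), together with their idea of estimating different Chebyshev moments to different accuracies. Our random weights are modelled on stochastic trace estimation (Hutchinson, 1990). Characteristic functions that are reciprocals of polynomials were studied by Lukacs & Szász (1952). The use of complex poles to concentrate better than a Gamma law is familiar for matrix-exponential distributions (Horváth et al., 2020), whose transforms may have numerators, while ours may not.

*Orthogonal polynomials.* The lower bounds use interlacing Chebyshev nodes, a standard device for matching moments, and particle–hole duality (Borodin, 2002). They also use the Jacobi polynomials of James & Constantine (1974).

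## 2 PROBLEM SETUP AND DEGREE OF SOLVABILITY

### 2.1 What is compared, and in which distance

Let $K_N\pi$ be the law of $C_e$ in the model

$$C\sim\pi,\qquad x_i\mid C\overset{\rm iid}{\sim}\mathcal N(0,C),\qquad C_e=\frac1N\sum_{i=1}^Nx_ix_i^{\mathrm T}.$$

Write $\pi\sim_N\pi'$ when $K_N\pi=K_N\pi'$. All priors are supported on $\{\lambda_-I\preceq C\preceq\lambda_+I\}$, where $0<\lambda_-<\lambda_+$. Some restriction on scale is necessary, since dilating an equivalent pair gives another equivalent pair. We use the normalized coordinate

$$S=\frac{2C-(\lambda_++\lambda_-)I}{\lambda_+-\lambda_-}\in\mathcal S=\{S=S^{\mathrm T}:\|S\|_{\rm op}\le1\}.$$

Let $s_1,\dots,s_d$ be the eigenvalues of $S$, and put $\rho_S=d^{-1}\sum_j\delta_{s_j}$. The *spectral law* of $\pi$ is the law of the random measure $\rho_S$. With $|A|=d^{-1}\operatorname{tr}(A^{\mathrm T}A)^{1/2}$, define

$$W(\pi,\pi')=\inf\mathbb E|S-S'|,\qquad W_{\rm sp}(\pi,\pi')=\inf\mathbb E\,W_1(\rho_S,\rho_{S'}).$$

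The infima are over couplings, and $W_1$ is the Wasserstein distance on $[-1,1]$. Lidskii's inequality gives $W_{\rm sp}\le W$. For RI priors equality holds, because two coupled ordered spectra can be given a common Haar eigenbasis.

The *ambiguity* is

$$\mathcal A(N,d)=\sup\{W(\pi,\pi'):\pi\sim_N\pi'\},$$

and $\mathcal A_{\rm RI}(N,d)$ is the same supremum over RI priors. An independent Haar rotation preserves both equivalence and spectral laws. Hence $\mathcal A_{\rm RI}$ is also the supremum of $W_{\rm sp}$ over *all* equivalent pairs.

**Theorem 1 (Size of the ambiguity).** *There is an absolute constant $c_0$, and for each $\delta\in(0,1)$ a constant $c_\delta>0$, such that the following hold for all $N,d\ge1$.*

*(i) Invariant priors.*
$$\mathcal A_{\rm RI}(N,d)\le\frac{c_0}N,\qquad\text{and}\qquad \mathcal A_{\rm RI}(N,d)\ge\frac{c_\delta}N\quad\text{if }N\le(1-\delta)d.$$

*(ii) Unrestricted priors.*
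$$\mathcal A(N,d)\le4\Big(1-\frac Nd\Big)_+,\qquad\text{and}\qquad\mathcal A(N,d)\ge c_\delta\quad\text{if }N\le(1-\delta)d.$$

*Both suprema are unchanged if the priors are required to have smooth densities.*

For priors with eigenvalues in a fixed interval, this contains the threshold theorem. The ambiguity is zero for $N\ge d$, and $\delta=1-N/d$ gives smooth RI counterexamples for every $N<d$. Along any sequence with $N<d$, it also gives

$$\boxed{\ \mathcal A_{\rm RI}\to0\iff N\to\infty,\qquad\mathcal A\to0\iff N/d\to1.\ }$$

In high dimension we can say exactly which spectral information survives. Let $\mathcal M$ be the compact space of probability measures on $[-1,1]$, with the metric $W_1$. Set

$$\mathbf m(\rho)=\Big(\int x^k\,d\rho\Big)_{k=1}^N,\qquad\omega_N=\max\{W_1(\rho,\rho'):\mathbf m(\rho)=\mathbf m(\rho')\}.$$

**Theorem 2 ($N$ samples carry $N$ moments).** *Fix $N$ and two laws $\Pi,\Pi'$ on $\mathcal M$. There exist RI priors $\pi_d\sim_N\pi'_d$ whose spectral laws converge weakly to $\Pi,\Pi'$ as $d\to\infty$ if and only if $\mathbf m(\rho)$ has the same law under $\Pi$ and $\Pi'$. Moreover,*
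$$\lim_{d\to\infty}\mathcal A_{\rm RI}(N,d)=\omega_N.$$

By duality, $\omega_N$ is twice the worst error of best uniform approximation of a 1-Lipschitz function on $[-1,1]$ by polynomials of degree at most $N$. That error is asymptotic to $\pi/(2N)$ (Nikol'skii, 1946), so $\omega_N\sim\pi/N$.

**Notation.** The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $c_1,c_2,\dots$ are positive absolute constants. The Chebyshev polynomials are $T_k$, and $p=d(d+1)/2$.

### 2.2 Learning below the threshold

The ideal EM iteration is $\pi_{k+1}=\int P_{\pi_k}(\cdot\mid C_e)\,K_N\pi_\star(dC_e)$, where $P_\pi$ is the posterior under $\pi$. Theorem 2(ii) of Anonymous (2027) gives weak recovery when $N\ge d$. The next result has no such condition.

**Corollary 3 (Recovery in every dimension).**

*(i) EM. If $\mathrm{KL}(\pi_\star\|\pi_0)<\infty$, then $\limsup_kW_{\rm sp}(\pi_k,\pi_\star)\le c_0/N$. If $\pi_0$ and $\pi_\star$ are RI, the same bound holds for $W$.*

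*(ii) Posteriors. Let $\pi\sim_N\pi'$ and $n<N$. For every value of $x_1,\dots,x_n$, the two posteriors given these samples are within $c_0/(N-n)$ in $W_{\rm sp}$.*

*(iii) Finite ensembles. For each $N$ and $\varepsilon>0$ there is an exponent $\gamma$ with the following property. For all large $d$, an estimator based on $M\ge d^\gamma$ units has expected $W$-error at most $\omega_N+\varepsilon$, uniformly over RI priors. For every $M$, any estimator has worst-case expected error at least $\mathcal A_{\rm RI}(N,d)/2$.*

## 3 BOUNDING THE AMBIGUITY

The proofs start from several descriptions of equivalence. Let $Z_\kappa$ be the zonal polynomial of a partition $\kappa$ with $\ell(\kappa)\le d$ parts.

**Lemma 4 (What the channel determines).** *Consider the following statements.*

*(a) $\pi\sim_N\pi'$.*

*(b) For every $V\in\mathbb R^{d\times N}$, the matrix $V^{\mathrm T}SV$ has the same law under both priors.*

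*(c) $\mathbb E\prod_{i=1}^N\det(I-t_iS)^{-1/2}$ is the same under both priors for all small $t\in\mathbb C^N$.*

*(d) $\mathbb EZ_\kappa(S)$ is the same under both priors whenever $\ell(\kappa)\le N$.*

*Then (a)$\iff$(b)$\implies$(c)$\implies$(d). For RI priors all four are equivalent.*

### 3.1 Upper bounds from randomly weighted spectra

Give the eigenvalues independent weights $w_j$ with characteristic function $1/Q$, where $Q$ is a polynomial. The characteristic function of the moments of $\sum_jw_j\delta_{s_j}$ is then an expected reciprocal determinant, which (c) determines. Equivalent priors can therefore be coupled so that these noisy moments coincide.

Gamma weights with mean one have variance $1/\deg Q$. Using them would lose a logarithm when $d$ is comparable to $N$. The following weights remove that loss.

**Lemma 5 (Concentrated weights).** *For every integer $m\ge1$ there are a real random variable $w$ and a polynomial $Q$ of degree $4m+2$ such that*
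$$\mathbb Ew=1,\qquad\operatorname{Var}w\lesssim m^{-3/2},\qquad\mathbb Ee^{-iyw}=1/Q(iy)\quad(y\in\mathbb R).$$

Appendix B proves this lemma and both upper bounds.

### 3.2 Lower bounds from holes and from counting

If a spectrum is obtained by deleting doubled points from a fixed multiset, the expression in (c) is polynomial in the deleted points. Ordinary moment matching then produces exactly equivalent priors.

**Proposition 6 (Large dimension).** *If $d\ge8N$, then $\mathcal A_{\rm RI}(N,d)\gtrsim1/N$.*

Closer to the threshold we use polynomial densities. For these, equivalence reduces to finitely many linear conditions, and we exhibit more well-separated priors than there are conditions.

**Proposition 7 (Counting spectra).** *If $N\le(1-\delta)d$, then $\mathcal A_{\rm RI}(N,d)\ge c_\delta/d$.*

**Proposition 8 (Counting matrices).** *If $N\le(1-\delta)d$, then $\mathcal A(N,d)\ge c_\delta$.*

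Proposition 6 for $d\ge8N$ and Proposition 7 for $d<8N$ give the lower bound in Theorem 1(i). All three propositions are proved in Appendix C.

For the smoothness assertion, replace $S$ by $(1-2\eta)S+\eta G$, where $G$ is independent and has a smooth RI density supported in $\mathcal S$. This preserves (b) and invariance, and changes $W$ by at most $6\eta$. Let $\eta\to0$.

## 4 DISCUSSION AND LIMITATIONS

Rotational invariance does not move the threshold for exact identification. It does reduce the number of samples per unit needed for a small fixed error, from nearly $d$ to a number independent of $d$.

Three limitations remain. We do not determine the order of either ambiguity when $0<d-N=o(d)$, and our constants $c_\delta$ deteriorate rapidly as $\delta\to0$. Corollary 3(ii) does not cover the posterior given all $N$ samples. Finally, Corollary 3 gives neither a rate in the EM iteration count nor an explicit exponent $\gamma$.

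## A ZONAL POLYNOMIALS AND THE CHANNEL

### A.1 Classical facts

Facts (Z1) and (Z2) are in Muirhead (1982, Ch. 7) and Macdonald (1995, Chs. VI–VII).

**(Z1)** As a polynomial in the eigenvalues, $Z_\kappa$ is a nonzero multiple of the monomial symmetric polynomial of $\kappa$, plus terms lower in dominance order. Hence $Z_\kappa(B)=0$ if $\operatorname{rank}B<\ell(\kappa)$. Also, $\{Z_\kappa:\kappa_1\le L\}$ is a basis of the symmetric polynomials of degree at most $L$ in each variable.

**(Z2)** For Haar orthogonal $U$, small $t$, and certain constants $b_\kappa>0$,
$$\mathbb E_U(\operatorname{tr}BUSU^{\mathrm T})^k=\sum_{|\kappa|=k}\frac{Z_\kappa(B)Z_\kappa(S)}{Z_\kappa(I)},\qquad\prod_{i,j}(1-t_is_j)^{-1/2}=\sum_\kappa b_\kappa Z_\kappa(t)Z_\kappa(s).$$

**(Z3)** There are polynomials $J_\kappa=\sum_{\sigma\subseteq\kappa}a_{\kappa\sigma}Z_\sigma$, with $a_{\kappa\kappa}\ne0$, that are pairwise orthogonal on $[-1,1]^d$ for the weight
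$$v(s)=\prod_{i<j}|s_i-s_j|\prod_j(1-s_j^2)^{-1/2}.$$
Here $\sigma\subseteq\kappa$ means $\sigma_i\le\kappa_i$ for all $i$. See James & Constantine (1974) and Dumitriu et al. (2007, §2.7). These references use $[0,1]^d$. The affine change of interval preserves the form of the expansion, by the generalized binomial formula (Dumitriu et al., 2007, §2.5).

### A.2 Proof of Lemma 4

The first step is the Laplace-transform argument of Anonymous (2027). The law of $X=(x_1,\dots,x_N)$ is invariant under right multiplication by $O(N)$, so it determines, and is determined by, the law of $XX^{\mathrm T}$. For $A\in\mathbb R^{N\times N}$, its characteristic function at $VA$ is
$$\mathbb E\exp\big(-\tfrac12\operatorname{tr}(AA^{\mathrm T}V^{\mathrm T}CV)\big).$$
This is the Laplace transform of the bounded random matrix $V^{\mathrm T}CV$ on a set with nonempty interior. Thus (a) and (b) are equivalent.

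If $g_1,\dots,g_N$ are independent standard Gaussian vectors, the expression in (c) equals $\mathbb E\exp(\frac12\sum_it_ig_i^{\mathrm T}Sg_i)$. Conditioning on the $g_i$ shows that (b) implies (c). Comparing coefficients in the second identity of (Z2) gives (d).

For RI priors, (d), (Z1) and the first identity of (Z2) show that $\operatorname{tr}BS$ has the same moments under both priors whenever $\operatorname{rank}B\le N$. Taking $B=VAV^{\mathrm T}$ with $A$ symmetric gives (b). ∎

## B PROOFS OF THE UPPER BOUNDS

### B.1 Proof of Lemma 5

Put $P(z)=1+z+z^2/2+z^3/6+z^4$ and $R(z)=e^z/P(z)$. Then $R(z)=1-\frac{23}{24}z^4+O(z^5)$, and for real $y$,
$$|P(iy)|^2=1+\tfrac{23}{12}y^4-\tfrac{35}{36}y^6+y^8\ge1+y^4.$$
We claim that $R$ is holomorphic on some strip $|\Re z|\le c_1$, and satisfies there
$$|R(x+iy)|\le e^{c_2x^4}.\tag{1}$$
On a small square $|x|,|y|\le y_0$, this follows from the expansion of $R$ and from $\Re z^4\ge y^4/2-17x^4$. For $|y|\ge y_0$ we have $|R(iy)|\le(1+y_0^4)^{-1/2}<1$. Moreover, $R(x+iy)\to0$ as $|y|\to\infty$, uniformly for $|x|\le1$. Compactness gives $|R|\le1$ for $|y|\ge y_0$ and small $|x|$, which proves the claim.

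For $0<\eta\le c_1/2$, let $H(u)=R(\eta m^{-1/4}u)^m$. By (1), $|H|\le e^{16c_2\eta^4}$ on $|\Re u|\le2$. As $\eta\to0$, $H\to1$ on compact sets, uniformly in $m$. Define the real function
$$f(t)=\frac1{2\pi i}\int_{\Re u=0}\frac{e^{ut}H(u)}{1-u^2}\,du.$$
With $H$ replaced by $1$, this is $\frac12e^{-|t|}$. For $t\ge0$, moving the contour across the pole at $-1$ gives
$$f(t)-\tfrac12e^{-t}=\tfrac12\big(H(-1)-1\big)e^{-t}+\frac1{2\pi i}\int_{\Re u=-2}\frac{e^{ut}(H(u)-1)}{1-u^2}\,du.$$
For $t\le0$, move it to $\Re u=2$ instead. By dominated convergence we can fix $\eta$, independently of $m$, so that $|f(t)-\frac12e^{-|t|}|\le\frac14e^{-|t|}$ for all $t$.

Thus $f$ is positive and integrable. By Fourier inversion, $\int e^{-iyt}f(t)\,dt=H(iy)/(1+y^2)$. Since $H(u)=1+O(u^4)$, $f$ is the density of a variable $\zeta$ with mean $0$ and variance $2$. With $\tau=\eta m^{3/4}$, take
$$w=1+\zeta/\tau,\qquad Q(z)=(1-z^2/\tau^2)\,P(z/m)^m.$$
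Then $\mathbb Ee^{-iyw}=1/Q(iy)$ and $\operatorname{Var}w=2/\tau^2$. ∎

### B.2 Invariant priors

We show that $\pi\sim_N\pi'$ implies $W_{\rm sp}(\pi,\pi')\lesssim1/N$. This is trivial if $N<128$, and follows from (b) if $N\ge d$. Assume $128\le N<d$.

*Reciprocal determinants.* Let $h=\lfloor N/2\rfloor$. In (c), set the variables equal in pairs, and set any remaining variable to zero. Then $\mathbb E\prod_{i\le h}\det(I-t_iS)^{-1}$ agrees under the two priors near zero. It is holomorphic on $\Omega^h$, where $\Omega=\mathbb C\setminus\{t\in\mathbb R:|t|\ge1\}$ is connected, so it agrees on all of $\Omega^h$.

A complex polynomial $q$ of degree at most $h$ with no zero in $[-1,1]$ factors as $q(0)\prod_{i\le h}(1-t_ix)$ with $t_i\in\Omega$. For every such $q$, therefore,
$$\mathbb E_\pi\det q(S)^{-1}=\mathbb E_{\pi'}\det q(S)^{-1}.\tag{2}$$

*Noisy moments.* Let $n=2^J$ be the largest power of two with $128n\le N$. For $0\le l\le J$, set
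$$n_l=2^{-l}n,\qquad I_l=\{k\in\mathbb N:n_l/2<k\le n_l\},\qquad m_l=\lceil2^{3l/4}\rceil.$$
Let $w_{l,1},\dots,w_{l,d}$ have the law in Lemma 5 with $m=m_l$, and let $Q_l$ be its polynomial. Take all weights independent of each other and of $S$. For $k\in I_l$, define
$$Y_k=\frac1d\sum_jw_{l,j}T_k(s_j),\qquad a_k=\frac1d\sum_jT_k(s_j).$$
For $\xi\in\mathbb R^n$,
$$\mathbb Ee^{-i\xi\cdot Y}=\mathbb E\det q(S)^{-1},\qquad q(x)=\prod_lQ_l\Big(\frac id\sum_{k\in I_l}\xi_kT_k(x)\Big).$$
No $Q_l$ vanishes on the imaginary axis, so $q$ has no real zero. Its degree is at most
$$\sum_l(4m_l+2)n_l\le10n\sum_{l\ge0}2^{-l/4}<64n\le N/2.$$
By (2), $Y$ has the same law under both priors.

Given $S$, the variable $Y_k$ with $k\in I_l$ has mean $a_k$ and variance $\lesssim2^{-9l/8}/d$. Since $\sum_{k\in I_l}k^{-2}\le2/n_l$,
$$\mathbb E\sum_{k=1}^n\frac{(Y_k-a_k)^2}{k^2}\lesssim\frac1{nd}\sum_{l\ge0}2^{-l/8}\lesssim\frac1{nd}.\tag{3}$$

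*Coupling.* Draw $Y$ from its common law, and then draw $S$ and $S'$ from their respective conditional laws given $Y$. Theorem 1 of Musco et al. (2024) states that, for all $\rho,\rho'\in\mathcal M$,
$$W_1(\rho,\rho')\lesssim\frac1n+\Big(\sum_{k=1}^n\frac1{k^2}\Big[\int T_k\,d(\rho-\rho')\Big]^2\Big)^{1/2}.$$
Applying (3) to both priors gives $\mathbb EW_1(\rho_S,\rho_{S'})\lesssim n^{-1}+(nd)^{-1/2}\lesssim1/N$. ∎

### B.3 Unrestricted priors

For $N\ge d$, (b) gives $\pi=\pi'$. For $N<d$, it gives a coupling under which the leading $N\times N$ blocks of $S$ and $S'$ coincide. Then $S-S'$ has rank at most $2(d-N)$ and operator norm at most $2$. Hence $|S-S'|\le4(1-N/d)$. ∎

## C PROOFS OF THE LOWER BOUNDS

In C.1, C.3 and Appendix D we specify random spectra and give them independent Haar eigenbases.

### C.1 Proof of Proposition 6

Let $\mathcal G=\{\cos(\pi j/4N):0\le j\le4N\}$. Let $\nu_0$ and $\nu_1$ be the laws of $\cos(\pi j/4N)$ when $j$ is uniform on the even, respectively odd, residues modulo $8N$. Both integrate $T_k$ to zero for $1\le k<4N$, so they agree on polynomials of degree below $4N$.

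For $e\in\{0,1\}$, draw holes $y_1,\dots,y_N$ from the law proportional to
$$\prod_{i<j}(y_i-y_j)^2\prod_j\nu_e(dy_j).$$
The holes are distinct. Form a block whose eigenvalues are the other $3N+1$ points of $\mathcal G$, each taken twice. With $q(x)=\prod_{i\le N}(1-t_ix)$, this block contributes to (c) the factor
$$\mathbb E\prod_jq(y_j)\Big/\prod_{x\in\mathcal G}q(x).$$
The expectation is a ratio of integrals of polynomials of degree at most $3N-2$ in each variable. It is therefore independent of $e$.

Take $\lfloor d/(6N+2)\rfloor\ge d/(16N)$ independent blocks, and set the remaining eigenvalues of $S$ to zero. The two resulting RI priors satisfy (c), so they are equivalent.

The function $f(x)=\operatorname{dist}(x,\operatorname{supp}\nu_0)$ is 1-Lipschitz. For odd $j$, it satisfies $f(\cos(\pi j/4N))\gtrsim\min(j,4N-j)/N^2$. Thus $\sum_jf(y_j)=0$ when $e=0$. When $e=1$, the $N$ holes are distinct odd nodes, so $\sum_jf(y_j)\gtrsim1$. The expectations of $\int f\,d\rho_S$ under the two priors therefore differ by $\gtrsim1/N$. ∎

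### C.2 A counting principle

The following is a form of Radon's partition argument.

**Lemma 9.** *Let $\mathcal F$ be a finite-dimensional space of bounded functions containing the constants. Let $(\pi_x)_{x\in\mathcal X}$ be a finite family of priors with $|\mathcal X|>\dim\mathcal F$. Suppose $\pi_x(E_x)\ge3/4$, where the sets $E_x$ are at mutual $|\cdot|$-distance at least $\eta$. Then two mixtures of the $\pi_x$ agree on $\mathcal F$ and are at $W$-distance at least $\eta/2$.*

*Proof.* Some nontrivial combination $\sum_x\beta_x\pi_x$ annihilates $\mathcal F$. In particular, $\sum_x\beta_x=0$. Normalize the positive and negative coefficients to obtain two mixtures over disjoint index sets. Under any coupling, with probability at least $1/2$, the two matrices lie in sets $E_x$ and $E_{x'}$ with $x\ne x'$. ∎

### C.3 Proof of Proposition 7

*A Vandermonde estimate.* Put $\Delta(\theta)=\prod_{i<j}|\cos\theta_i-\cos\theta_j|$ and $\theta^0_j=\pi(j-\frac12)/d$. We claim that
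$$\Delta(\theta)\ge3^{-d}\max\Delta\qquad\text{whenever }\|\theta-\theta^0\|_\infty\le\frac1{4d}.\tag{4}$$
The function $\Delta$ is a constant multiple of $|\det\Gamma(\theta)|$, where $\Gamma(\theta)=(\cos k\theta_j)_{1\le j\le d,\ 0\le k<d}$. Hadamard's inequality gives $|\det\Gamma|\le d^{d/2}$.

The matrices $\Gamma_l=(\cos(k\theta_j^0+l\pi/2))_{j,k}$ have orthogonal columns of norm at most $\sqrt d$. The columns of $\Gamma_0$ have norm at least $\sqrt{d/2}$. Taylor expansion gives
$$\Gamma(\theta)=\sum_{l\ge0}\frac1{l!}\operatorname{diag}(\theta-\theta^0)^l\,\Gamma_l\,\operatorname{diag}(0,\dots,d-1)^l.$$
The least singular value of $\Gamma(\theta)$ is therefore at least $\sqrt d\,(2^{-1/2}-e^{1/4}+1)>\sqrt d/3$. This proves (4).

*The priors.* Put $\gamma=\delta/8$. Choose integers $a$ and then $b$, depending only on $\delta$, with
$$(4\pi/a)^\gamma\le1/48,\qquad b^{\delta/2}>18ea.$$
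Set $\sigma=1/(8db)$ and $L=8adb$. Consider words $x$ with $x_j\in\theta_j^0+\sigma\{1,\dots,b\}$. A Hamming ball of radius $4\gamma d$ contains at most $2^db^{4\gamma d}$ words. Greedy selection gives a set $\mathcal X$ of words, any two differing in at least $4\gamma d$ places, with
$$|\mathcal X|\ge2^{-d}b^{(1-\delta/2)d}.$$

Let $\zeta_1,\dots,\zeta_d$ be independent with the Fejér density $\phi$ of degree $L$ on $[-\pi,\pi]$. Call an index $j$ *bad* if $|\zeta_j|>\sigma/4$, and *good* otherwise. The bound $\phi(z)\le\pi/(2Lz^2)$ shows that each index is bad with probability at most $4\pi/a\le1/2$.

Tilt the law of $\zeta$ by the factor $\Delta(x+\zeta)$, and let $\pi_x$ have eigenvalues $\cos(x_j+\zeta_j)$. Before tilting, all indices are good with probability at least $2^{-d}$. By (4), the density of the tilt is at most $6^d$. After tilting, the probability of at least $\gamma d$ bad indices is therefore at most
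$$6^d\,2^d(4\pi/a)^{\gamma d}\le1/4.$$
Let $E_x$ be the set of matrices obtainable from $x$ with fewer than $\gamma d$ bad indices.

*Separation.* Take $S\in E_x$ and $S'\in E_{x'}$ with $x\ne x'$, and fix any matching of their eigenvalues. At least $2\gamma d$ indices $j$ satisfy $x_j\ne x'_j$, are good for $S$, and are matched to a good index of $S'$. For such $j$, the point $x_j$ is at distance at least $\sigma$ from every coordinate of $x'$. The matched angles $\theta,\theta'\in(0,\pi)$ thus differ by at least $\sigma/2$, and
$$|\cos\theta-\cos\theta'|\ge\frac{|\theta-\theta'|}\pi\sin\theta\gtrsim\sigma\,\frac{\min(j,d+1-j)}d.$$
Summing over these indices gives $|S-S'|\ge W_1(\rho_S,\rho_{S'})\gtrsim\gamma^2\sigma$.

*Equivalence.* Let $\mathcal F$ be the span of the $Z_\kappa$ with $\ell(\kappa)\le N$ and $\kappa_1\le L$. Then
$$\dim\mathcal F=\binom{N+L}N\le\frac{(9abd)^N}{N!}\le(9ea)^db^{(1-\delta)d}<|\mathcal X|.$$
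Lemma 9 gives two RI priors that agree on $\mathcal F$ and are at distance $\gtrsim\gamma^2/(bd)$.

The function $\phi(\theta-x_j)+\phi(\theta+x_j)$ is a polynomial of degree at most $L$ in $\cos\theta$. Hence the symmetrized eigenvalue densities of the two priors differ by $gv$, where $g$ is a symmetric polynomial of degree at most $L$ in each variable.

Let $\ell(\kappa)\le N$. If $\kappa_1\le L$, then $J_\kappa\in\mathcal F$, so $g$ is orthogonal to $J_\kappa$ in $L^2(v)$. If $\kappa_1>L$, the same holds by (Z3), because $g$ is a combination of Jacobi polynomials whose first part is at most $L$. By triangularity, $g$ is orthogonal to every $Z_\kappa$ with $\ell(\kappa)\le N$. This is (d), so the priors are equivalent. ∎

### C.4 Proof of Proposition 8

Let $\mathcal P_D$ be the polynomials in $S$ of degree at most $D$. Let $\mathcal R$ be the span of the functions $(\operatorname{tr}VV^{\mathrm T}S)^j$, for $V\in\mathbb R^{d\times N}$ and $j\ge0$. It contains every polynomial in any one compression $V^{\mathrm T}SV$, because the powers of the linear forms in an open set span all polynomials.

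**Lemma 10.** *There is $\alpha\in(2,3)$ such that, for the weight $w(S)=\det(I-S^2)^\alpha$ on $\mathcal S$, the orthogonal projection onto each $\mathcal P_D$ in $L^2(w)$ maps $\mathcal R$ into itself.*

*Proof.* Using the trace inner product, define
$$\mathcal JF=w^{-1}\operatorname{div}\big(w\,[\nabla F-S(\nabla F)S]\big).$$
The weight, extended by zero, is Lipschitz. Integration by parts therefore shows that $\mathcal J$ is symmetric on polynomials.

For a constant symmetric $B$, we have $\operatorname{div}(SBS)=(d+1)\operatorname{tr}BS$. Also $\nabla\log w=-2\alpha S(I-S^2)^{-1}$. With $f=\operatorname{tr}BS$, these give
$$\mathcal Jf^j=j(j-1)\big[\operatorname{tr}B^2-\operatorname{tr}(BSBS)\big]f^{j-2}-j(d+1+2\alpha)f^j.\tag{5}$$
Such powers span all polynomials, so $\mathcal J$ preserves each $\mathcal P_j$. When $B=VV^{\mathrm T}$, the right side is a polynomial in $V^{\mathrm T}SV$. Thus $\mathcal J$ preserves $\mathcal R$.

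By symmetry, $\mathcal J$ also preserves $\mathcal P_j\ominus\mathcal P_{j-1}\cong\mathcal P_j/\mathcal P_{j-1}$. By (5), its eigenvalues there are $\beta-2\alpha j$, with $\beta$ in a finite set independent of $\alpha$. For all but countably many $\alpha$, these spectra are disjoint for distinct $j$. On any $\mathcal P_{D'}$, the projection onto $\mathcal P_D$ is then a polynomial in $\mathcal J$, and so preserves $\mathcal R$. ∎

*The priors.* Write $\|S\|^2=d^{-1}\operatorname{tr}S^2$, and let $\mathcal B$ be the unit ball of this norm. A standard Gaussian symmetric matrix $G$ has $\mathbb E\|G\|_{\rm op}\lesssim\sqrt d\lesssim\mathbb E\|G\|$, and its direction is independent of its length. A uniform point of $\mathcal B$ therefore has expected operator norm $\lesssim1$. Markov's inequality gives $\operatorname{vol}\mathcal S\ge c_3^p\operatorname{vol}\mathcal B$.

Fix $\varepsilon\le1/4$. A maximal subset $\mathcal X$ of $\frac14\mathcal S$ that is $5\varepsilon$-separated in $\|\cdot\|$ satisfies
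$$|\mathcal X|\ge(c_3/20\varepsilon)^p.\tag{6}$$
Let $n=\lceil2p\,\varepsilon^{-1}\log(1/\varepsilon)\rceil$ and $D=4n$. For $x\in\mathcal X$, let $\pi_x$ have density proportional to $\psi_xw$, where
$$\psi_x(S)=T_n\big(1+2\varepsilon^2-\tfrac12\|S-x\|^2\big)^2\in\mathcal P_D.$$

Put $E_x=\{S\in\mathcal S:\|S-x\|\le2\varepsilon\}$. On $\mathcal S\setminus E_x$ we have $\psi_xw\le1$. On $x+\varepsilon\mathcal S\subset\frac12\mathcal S$, the argument of $T_n$ is at least $\cosh\varepsilon$. There $\psi_x\ge e^{2n\varepsilon}/4$ and $w\ge e^{-p}$. Consequently,
$$\pi_x(\mathcal S\setminus E_x)\le4e^{-2n\varepsilon}(e/\varepsilon)^p\le4(e\varepsilon^3)^p\le1/4.$$
Since $\|S-S'\|^2\le2|S-S'|$ on $\mathcal S$, the sets $E_x$ are at mutual $|\cdot|$-distance at least $\varepsilon^2/2$.

*Equivalence.* Take $\mathcal F=\mathcal R\cap\mathcal P_D$, which is spanned by the generators of $\mathcal R$ with $j\le D$. By QR factorization, we may assume that $V$ vanishes above its diagonal. The number of free entries is then
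$$m=p-\tfrac12(d-N)(d-N+1)\le(1-\delta^2)p.$$
The generators are polynomials of degree at most $2D$ in these entries, and their coefficients span $\mathcal F$. Therefore
$$\dim\mathcal F\le\binom{2D+m}m\le e^p\big(c_4\varepsilon^{-1}\log(1/\varepsilon)\big)^{(1-\delta^2)p}.$$
For small $\varepsilon$, depending only on $\delta$, this is less than the bound in (6).

Lemma 9 gives two priors that agree on $\mathcal F$ and are at distance at least $\varepsilon^2/4$. Their densities differ by $gw$ with $g\in\mathcal P_D$. For $F\in\mathcal R$, projecting $F$ onto $\mathcal P_D$ leaves $\int Fgw$ unchanged, and the projection lies in $\mathcal F$ by Lemma 10. The priors thus agree on all of $\mathcal R$, which gives (b). ∎

## D THE HIGH-DIMENSIONAL LIMIT: PROOF OF THEOREM 2

### D.1 Necessity

Let $g$ be a standard Gaussian vector independent of $S$, and put $Y_k=g^{\mathrm T}S^kg/d$ for $k\le N$. For small $\xi\in\mathbb R^N$,
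$$\mathbb Ee^{\xi\cdot Y}=\mathbb E\det\Big(I-\frac2d\sum_k\xi_kS^k\Big)^{-1/2}.$$
The polynomial $1-\frac2d\sum_k\xi_kx^k$ factors as $\prod_{i\le N}(1-t_ix)$ with small complex $t_i$. By (c), $Y$ has the same law under equivalent priors.

Given $S$, the vector $Y$ has mean $\mathbf m(\rho_S)$, and its coordinates have variance at most $2/d$. The limiting laws of $\mathbf m$ therefore agree. This argument also applies along subsequences of dimensions.

### D.2 Sufficiency

Call $(\Pi,\Pi')$ *attainable* if it is a limit as in the theorem. First suppose that $\rho\ne\rho'$ are supported on a finite set $\mathcal G$ and that $\mathbf m(\rho)=\mathbf m(\rho')$.

In indeterminates $(u_x)_{x\in\mathcal G}$, put $A=\sum_x\rho(x)u_x$ and $B=\sum_x\rho'(x)u_x$. For an integer $h\to\infty$, set
$$n_x=\lceil h\rho(x)+h\rho'(x)+h^{2/3}\rceil.$$
Form $R$ from $\sum_{k=0}^{h-1}A^kB^{h-1-k}$ by deleting every monomial in which some $u_x$ has exponent at least $n_x$. The coefficients of each summand give the law of the occupation numbers of $h-1$ independent draws. By Hoeffding's inequality, the deleted coefficients sum to at most $h|\mathcal G|e^{-2h^{1/3}}=o(1)$.

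Write $(A-B)R=\sum_\nu\beta_\nu u^\nu$. Every multi-index that occurs has $\sum_x\nu_x=h$ and $\nu_x\le n_x$. Associate with $\nu$ the spectrum in which $x$ has multiplicity $2(n_x-\nu_x)$. Its dimension is $d_h=2(\sum_xn_x-h)=2h+o(h)$.

For $q(x)=\prod_{i\le N}(1-t_ix)$, the substitution $u_x=q(x)$ makes $A=B$. Hence, for small $t$,
$$\sum_\nu\beta_\nu\prod_xq(x)^{\nu_x-n_x}=0.$$
Taking $q=1$ shows that the positive and negative parts of $\beta$ have equal mass. After normalization, they define two RI priors that satisfy (c).

The vector $\beta$ is within $o(1)$ in $\ell^1$ of the coefficient vector of $A^h-B^h$. The two multinomial laws given by $A^h$ and $B^h$ concentrate near $h\rho$ and $h\rho'$, so their overlap tends to zero. Thus $\beta^+$ and $\beta^-$ are within $o(1)$ of these laws. The associated spectral distributions converge in probability to $\rho'$ and $\rho$, respectively. For general $d$, choose $h$ with $d_h\le d$ and $d_h/d\to1$, and pad with zeros. So $(\delta_\rho,\delta_{\rho'})$ is attainable. The case $\rho=\rho'$ is immediate.

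The attainable pairs form a convex set, which is closed by a diagonal argument. Every measure in $\mathcal M$ is a limit of finitely supported measures with the same $\mathbf m$: apply Carathéodory's theorem on each interval of a fine partition. Hence $(\delta_\rho,\delta_{\rho'})$ is attainable whenever $\mathbf m(\rho)=\mathbf m(\rho')$.

Finally, if $\mathbf m$ has the same law under $\Pi$ and $\Pi'$, couple them so that $\mathbf m(\rho)=\mathbf m(\rho')$ almost surely. Approximating this coupling by finite mixtures of such pairs proves sufficiency.

### D.3 The limit of the ambiguity

For RI priors, $W$ is the Wasserstein distance between spectral laws on the compact space $\mathcal M$. It is therefore continuous under weak convergence of those laws. By D.1, any subsequential limit of equivalent pairs has a coupling with equal moments, so $\limsup_d\mathcal A_{\rm RI}\le\omega_N$. Applying D.2 to a pair attaining $\omega_N$ gives $\liminf_d\mathcal A_{\rm RI}\ge\omega_N$. ∎

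## E PROOF OF COROLLARY 3

**(i)** If $\mathrm{KL}(\pi_\star\|\pi_0)<\infty$, then $K_N\pi_k\to K_N\pi_\star$ in total variation (Aubin-Frankowski et al., 2022; Anonymous, 2027, Theorem 2(i)). The iterates remain supported in $\mathcal S$, and $K_N$ is weakly continuous. Every limit point is therefore equivalent to $\pi_\star$. Compactness and Theorem 1(i) give the bound. If $\pi_0$ and $\pi_\star$ are RI, equivariance of the channel makes every iterate RI.

**(ii)** The two densities of $(x_1,\dots,x_N)$ are continuous and positive, and so coincide everywhere. Dividing by the density of $(x_1,\dots,x_n)$ shows that the two posteriors give the same law to $N-n$ further samples. Apply Theorem 1(i) with $N-n$ in place of $N$.

**(iii)** By compactness of the set of laws on $\mathcal M$, there are an integer $r$ and $\eta>0$ with the following property. If the mixed moments of $\mathbf m$ of order at most $r$ agree within $\eta$ under two laws, then their Wasserstein distance is at most $\omega_N+\varepsilon/2$. It therefore suffices to estimate these moments with error $o(1)$, uniformly over priors, and to return the best-fitting member of a fine finite net of RI priors.

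From $C_e$ we can simulate $X$ by factoring $NC_e$ and applying a Haar rotation on the right. Define $\xi$ by $1-2\sum_k\xi_kx^k=\prod_{i\le N}(1-t_ix)$. For a standard Gaussian vector $g$ and small $t$,
$$\mathbb E\exp\Big(\tfrac12\sum_it_i\|x_i\|_2^2\Big)=\mathbb E\prod_i\det(I-t_iC)^{-1/2}=\mathbb E\exp\Big(\sum_k\xi_k\,g^{\mathrm T}C^kg\Big).$$
The $\xi_k$ are nonzero multiples of the elementary symmetric polynomials in $t$, so they are algebraically independent. Comparing Taylor coefficients expresses each mixed moment of $(g^{\mathrm T}C^kg)_{k\le N}$ of order at most $r$ as the expectation of a polynomial in the $\|x_i\|_2^2$. This polynomial has degree at most $Nr$ and coefficients independent of $d$ and of the prior. Its variance is $O(d^{2Nr})$.

With $M\ge d^{2Nr}$ units, we thus estimate the mixed moments of $(g^{\mathrm T}C^kg/d)_k$ to root-mean-square error $O(1/d)$. These differ by $o(1)$ from the mixed moments of $(\operatorname{tr}C^k/d)_k$, which is a fixed invertible affine image of $\mathbf m(\rho_S)$. This proves the upper bound.

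For the lower bound, an estimator has the same law under two equivalent priors. By the triangle inequality, its expected error under one of them is at least half their distance. ∎
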